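# A smoothness threshold for randomization-based M-estimation in change-point models of individual treatment effects

Claude

*Autonomous unpublished manuscript*

## Abstract

In a completely randomized experiment, an interval designed for a superpopulation parameter is usually conservative for its finite population counterpart. Qu, Du and Li (2024) established this for smooth Z-estimation, including working models for individual treatment effects. We determine where the principle ends for the scalar change-point working model with mean $(x-\theta)_+^\gamma$ and an equally spaced covariate. Bounded potential outcomes are drawn independently across units and then held fixed. We assume that the superpopulation varies continuously with the covariate, that its objective has a quadratic peak, and that the two potential outcomes do not determine each other. For $\gamma\ge 1/2$, the principle holds. For $\gamma<1/2$, which includes the choice of a treatment cutoff, it fails and no rescaling repairs it. For every procedure and every $\beta\in(0,1)$, a nonvanishing fraction of populations give randomization probability below $\beta$ of covering the target with a set whose diameter is at most a given multiple of the estimation rate. When $1/\beta$ is not an integer, we find the exact exponential rate at which the smallest such fraction decays with the multiple. The rate is attained using a confidence set that is valid in finite samples. Contrary to Neyman's formula, the rate worsens as individual effects become more variable.

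## 1. Introduction

Since Neyman (1923), variance formulas derived under independent sampling have been reused for experiments in which only the assignment is random. The reuse is safe because heterogeneity of treatment effects lowers the randomization variance. Abadie et al. (2020) extended this principle to regression, Xu (2021) to M-estimation, and Kakehi et al. (2026) to the generalized method of moments. Han (2024) developed the underlying process theory for sampling without replacement.

Qu, Du and Li (2024) proved the principle for Z-estimators in completely randomized experiments and applied it to working models for individual effects. Their theory gives a Wald interval whose normalized length is asymptotically nonrandom and whose randomization coverage is asymptotically at least nominal. It requires a continuously differentiable estimating function. This excludes a basic working model for individual effects, namely that the treatment helps the units above a cutoff. We ask how far the smoothness requirement can be relaxed.

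We answer the question for the Normal working model with mean $(x-\theta)_+^\gamma$, under Condition 1 below. The differentiability assumed by Qu, Du and Li corresponds to $\gamma>2$. We first show that conservativeness holds for all $\gamma\ge1/2$. For the cutoff model $\gamma=0$ and small positive heterogeneity, the asymptotically exact superpopulation interval undercovers the finite population parameter, even on average over populations.

Our main result is a lower bound for all procedures when $\gamma<1/2$. It implies that every interval whose normalized length converges in probability to a constant has coverage tending to zero along some sequence of populations. No regularity condition that holds with probability tending to one can exclude such sequences. We obtain the exact exponent in this bound and a procedure that attains it.

Several ingredients are known. The change in the rate of estimation at $\gamma=1/2$ is classical (Ibragimov and Has'minskii, 1981). Superpopulation limits for our type of estimator appear in Kim and Pollard (1990), Banerjee and McKeague (2007) and Chernoyarov et al. (2018). Kitagawa and Tetenov (2018) and Crippa (2024) study treatment cutoffs in a superpopulation. The random limit in our Theorem 1 has the form that makes the ordinary bootstrap inconsistent in cube-root problems (Abrevaya and Huang, 2005; Sen et al., 2010). That inconsistency can be repaired (Cattaneo et al., 2020), whereas our obstruction applies to every procedure. Chen et al. (2026) study nonstandard coverage caused by a few dominant units; our outcomes are bounded. To our knowledge, neither the lower bound nor its attainment has appeared before.

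## 2. Notation and Framework

### 2.1. Potential outcomes and the working model

Unit $i\in\{1,\ldots,N\}$ has covariate $x_i=i/N$, potential outcomes $Y_i(1),Y_i(0)\in[-B,B]$, and effect $\tau_i=Y_i(1)-Y_i(0)$. The collection of all potential outcomes is the finite population $\mathcal P_N$. A uniformly chosen set of $Nr_1$ units is treated, and $r_0=1-r_1$. Let $Z_i$ be the treatment indicator and $Y_i=Y_i(Z_i)$. The unbiased estimator $\hat\tau_i=Z_iY_i/r_1-(1-Z_i)Y_i/r_0$ satisfies
$$
\hat\tau_i-\tau_i=(Z_i-r_1)a_i,\qquad a_i=Y_i(1)/r_1+Y_i(0)/r_0 .
$$

Fix $\gamma\ge0$ and let $v(x;\theta)=(x-\theta)_+^\gamma$, read as $1(x>\theta)$ when $\gamma=0$. The working model $\tau\mid x\sim\mathcal N\{v(x;\theta),\phi^2\}$ belongs to the family proposed by Qu, Du and Li (2024, §5). Its finite population and empirical objectives are
$$
M_N(\theta)=\frac1N\sum_{i=1}^N\Big\{\tau_iv(x_i;\theta)-\frac{v^2(x_i;\theta)}2\Big\},\qquad
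\hat M_N(\theta)=\frac1N\sum_{i=1}^N\Big\{\hat\tau_iv(x_i;\theta)-\frac{v^2(x_i;\theta)}2\Big\}.
$$
The estimand $\theta_N$ and the estimator $\hat\theta_N$ are their smallest maximizers on $\Theta_N=\{0,1/N,\ldots,1\}$. For $\gamma=0$, $\theta_N$ is the best treatment cutoff for these $N$ units when treatment costs $1/2$.

### 2.2. Typical finite populations and regularity conditions

To avoid relying on contrived populations, we draw the pairs $\{Y_i(1),Y_i(0)\}$ independently from laws $Q_{x_i}$ on $[-B,B]^2$. We write $P$ for probability over both the population and the assignment, and $\mathrm{pr}(\cdot\mid\mathcal P_N)$ for randomization probability. Under $Q_x$, define
$$
\mu(x)=E_x(\tau),\qquad s_z^2(x)=E_x[\mathrm{Var}_x\{\tau\mid Y(z)\}]\quad(z=0,1).
$$
The superpopulation objective is $M(\theta)=\int_0^1\{\mu(x)v(x;\theta)-v^2(x;\theta)/2\}\,dx$.

**Condition 1 (Regular superpopulation).** The proportion $r_1$ converges to a limit in $(0,1)$, and:

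(i) $\mu$ is Lipschitz, and $s_0^2$, $s_1^2$ and the first two joint moments of $Q_x$ are continuous in $x$;

(ii) $M$ has a unique maximizer $\theta_0$ on $[0,1]$, which is interior, and $M(\theta_0+h)-M(\theta_0)=-ch^2+o(h^2)$ for some $c>0$;

(iii) $s_0^2(\theta_0)+s_1^2(\theta_0)>0$.

Part (iii) says that, at $\theta_0$, at least one potential outcome is not a function of the other. Part (ii) holds with $\theta_0=1/2$ for the linear effect $\mu(x)=(\gamma+1)(x-1)+1/2+2^{-\gamma-1}$. Indeed, with $s=1-\theta$, the derivative of $M$ in $s$ is $s^\gamma(1/2+2^{-\gamma-1}-s-s^\gamma/2)$.

Let $H=\min(\gamma+1/2,1)$. Define a rate $\delta_N$ and a measure $\omega$ on $[0,1]$ as follows.

| | $\delta_N$ | $\omega$ |
|---|---|---|
| $\gamma<1/2$ | $N^{-1/(3-2\gamma)}$ | mass $\omega_\gamma=\int_{\mathbb R}\{(y+1)_+^\gamma-y_+^\gamma\}^2dy$ at $\theta_0$ |
| $\gamma=1/2$ | $(N^{-1}\log N)^{1/2}$ | mass $1/8$ at $\theta_0$ |
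| $\gamma>1/2$ | $N^{-1/2}$ | density $\gamma^2(x-\theta_0)^{2\gamma-2}$ on $(\theta_0,1]$ |

Heterogeneity enters through $\sigma_\tau^2=\int\mathrm{Var}_x(\tau)\,d\omega(x)>0$.

## 3. M-estimation under Randomization

Let $W$ and $W'$ be independent fractional Brownian motions on $\mathbb R$, with $W(0)=0$ and $E\{W(t)-W(s)\}^2=|t-s|^{2H}$. When $H=1$, $W(t)=tW(1)$. For a path $y$, let $T(y)$ be the smallest maximizer of $y(t)-ct^2$.

**Theorem 1.** Under Condition 1, there is a constant $\sigma_D>0$ such that, with $\sigma^2=\sigma_\tau^2+\sigma_D^2$:

(i) $(\hat\theta_N-\theta_0)/\delta_N$ converges in distribution under $P$ to $T(\sigma W)$;

(ii) the randomization distribution of $(\hat\theta_N-\theta_N)/\delta_N$, as a random probability measure, converges in distribution to the conditional law given $W$ of
$$
T(\sigma_\tau W+\sigma_DW')-T(\sigma_\tau W);
$$

(iii) if $\gamma\ge1/2$, the limits in (i) and (ii) are $\mathcal N\{0,\sigma^2/(4c^2)\}$ and the nonrandom law $\mathcal N\{0,\sigma_D^2/(4c^2)\}$.

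Let $\mathcal C_N^{\rm sp}=[\hat\theta_N-q_\alpha\delta_N,\hat\theta_N+q_\alpha\delta_N]$, where $q_\alpha$ is the $1-\alpha$ quantile of $|T(\sigma W)|$. This is the ideal superpopulation interval. From Theorem 1(iii), when $\gamma\ge1/2$ its randomization coverage of $\theta_N$ converges in probability to a constant greater than $1-\alpha$. The reason is that the population only tilts the local objective, so its contribution cancels in $\hat\theta_N-\theta_N$.

When $\gamma<1/2$, the population changes the shape of the local objective. For the cutoff model, averaging over populations does not restore conservativeness.

**Theorem 2.** Let $\gamma=0$ and $\alpha\in(0,1)$. There is $\rho_\alpha>0$, depending only on $\alpha$, such that under Condition 1 with $\sigma_\tau/\sigma<\rho_\alpha$,
$$
\limsup_{N\to\infty}P(\theta_N\in\mathcal C_N^{\rm sp})<1-\alpha .
$$

Theorem 2 applies, for example, when $Y(0)$ is a random sign and $\tau$ is $\mu(x)$ plus a small independent random sign.

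## 4. Confidence Sets below the Threshold

### 4.1. A lower bound for all procedures

One might hope to repair $\mathcal C_N^{\rm sp}$ by widening it or changing its center. We therefore allow any procedure $\mathcal C_N$ based on the observed data. It may be randomized and may use full knowledge of the laws $Q_x$. Its success probability at normalized length $L$ is
$$
S_N(L)=\mathrm{pr}\{\theta_N\in\mathcal C_N,\ \mathrm{diam}(\mathcal C_N)\le L\delta_N\mid\mathcal P_N\}.
$$
The smallest achievable fraction of populations with success probability below $\beta$ is
$$
\pi(L,\beta)=\inf_{(\mathcal C_N)}\ \liminf_{N\to\infty}P\{S_N(L)<\beta\}.
$$
For $\gamma\ge1/2$, Theorem 1 gives $\pi(L,\beta)=0$ for every $\beta<1$ and all large $L$. For $\gamma<1/2$, define
$$
\kappa_\gamma=\frac{4^{\gamma-1}\sqrt\pi}{(1-4\gamma^2)\,\Gamma(1+\gamma)\,\Gamma(5/2-\gamma)},\qquad
\Lambda=\frac{\kappa_\gamma c^2}{2\sigma_\tau^2}.
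$$

**Theorem 3.** Suppose that $0\le\gamma<1/2$ and Condition 1 holds. Let $\beta\in(0,1)$ and $k=\lfloor1/\beta\rfloor$. Then $\pi(L,\beta)>0$ for every $L>0$, and
$$
\liminf_{L\to\infty}\ (kL)^{-(3-2\gamma)}\log\pi(L,\beta)\ge-\Lambda .
$$

The proof finds populations whose objective has $k+1$ distant peaks of almost equal height. The unobserved potential outcomes decide which peak is highest, and a short set can contain only one peak.

**Corollary 1.** Suppose that $0\le\gamma<1/2$ and Condition 1 holds. Let $\mathcal G_N$ be sets of populations with $P(\mathcal P_N\in\mathcal G_N)\to1$. If $P\{\mathrm{diam}(\mathcal C_N)\le L\delta_N\}\to1$ for some constant $L$, then along some deterministic sequence of populations, belonging to $\mathcal G_N$ for all large $N$,
$$
\mathrm{pr}(\theta_N\in\mathcal C_N\mid\mathcal P_N)\to0 .
$$

Corollary 1 covers every interval whose critical value estimates a finite constant consistently, however conservative that constant is. The sets $\mathcal G_N$ can encode any regularity condition justified by a weak law of large numbers. Thus, within this family of models, a guarantee of the type in Qu, Du and Li (2024, Corollary 1) is possible at rate $\delta_N$ exactly when $\gamma\ge1/2$.

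### 4.2. A valid confidence set and the exact exponent

The remedy is to let the normalized length remain random. In the spirit of multiscale testing (Dümbgen and Spokoiny, 2001), define
$$
\hat{\mathcal C}_N=\Big\{\theta\in\Theta_N:\ \hat M_N(\theta')-\hat M_N(\theta)\le\lambda\delta_N^2\Big(1+\Big|\frac{\theta'-\theta}{\delta_N}\Big|^{3/2}\Big)\text{ for all }\theta'\in\Theta_N\Big\}.
$$
Here $\lambda=C_\gamma B/(\alpha r_1r_0)$, and $C_\gamma$ is the constant in Lemma A2. The set does not use $c$, $\sigma_\tau$ or $Q_x$.

**Theorem 4.** (i) For every $\gamma\ge0$, every $N\ge3$ and every population with outcomes in $[-B,B]$,
$$
\mathrm{pr}(\theta_N\in\hat{\mathcal C}_N\mid\mathcal P_N)\ge1-\alpha .
$$

(ii) Suppose that $0\le\gamma<1/2$ and Condition 1 holds. Let $\beta\in(0,1)$ with $1/\beta$ not an integer, let $k=\lfloor1/\beta\rfloor$, and take $\alpha<1-k\beta$. Divide the convex hull of $\hat{\mathcal C}_N$ into $k$ equal closed intervals and report one uniformly at random. This procedure satisfies
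$$
\limsup_{L\to\infty}\ (kL)^{-(3-2\gamma)}\log\limsup_{N\to\infty}P\{S_N(L)<\beta\}\le-\Lambda .
$$
Consequently, as $L\to\infty$,
$$
\log\pi(L,\beta)=-\{1+o(1)\}\,\frac{\kappa_\gamma c^2}{2\sigma_\tau^2}\,\big(\lfloor1/\beta\rfloor L\big)^{3-2\gamma}.
$$

For $\beta>1/2$, we have $k=1$, and the procedure is simply the convex hull of $\hat{\mathcal C}_N$. The optimality concerns the exponent; we have not optimized $\lambda$.

The exponent does not involve the treated proportion. It diverges as $\gamma\uparrow1/2$ through the factor $\kappa_\gamma$, and it is inversely proportional to $\sigma_\tau^2=\omega_\gamma\mathrm{Var}_{\theta_0}(\tau)$. This reverses the usual role of heterogeneity. For the average effect, the least favorable potential outcomes are those with the strongest positive association (Aronow et al., 2014). Here, with the marginal laws fixed, the exponent worsens as their covariance decreases.

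As an illustration, let $\gamma=0$, so that $\kappa_0=1/3$ and $\omega_0=1$. Let $Y(1)$ and $Y(0)$ be independent Bernoulli variables with means $(1+x)/2$ and $(1-x)/2$. Then $\theta_0=c=1/2$ and $\sigma_\tau^2=3/8$. For any $\beta>1/2$, sets of diameter $LN^{-1/3}$ must fail on a fraction $\exp[-\{1+o(1)\}L^3/9]$ of populations, and this is achievable.

## Supplementary material

Appendix A1 gives the local approximation of the objectives. Appendix A2 proves Theorems 1 and 2. Appendix A3 solves the variational problem that defines $\kappa_\gamma$. Appendix A4 proves Theorem 3 and Corollary 1, and Appendix A5 proves Theorem 4.

## References

Abadie, A., Athey, S., Imbens, G. W. and Wooldridge, J. M. (2020). Sampling-based versus design-based uncertainty in regression analysis. *Econometrica* 88, 265–296.

Abrevaya, J. and Huang, J. (2005). On the bootstrap of the maximum score estimator. *Econometrica* 73, 1175–1204.

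Aronow, P. M., Green, D. P. and Lee, D. K. K. (2014). Sharp bounds on the variance in randomized experiments. *Ann. Statist.* 42, 850–871.

Balabdaoui, F. and Wellner, J. A. (2014). Chernoff's density is log-concave. *Bernoulli* 20, 231–244.

Banerjee, M. and McKeague, I. W. (2007). Confidence sets for split points in decision trees. *Ann. Statist.* 35, 543–574.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Cattaneo, M. D., Jansson, M. and Nagasawa, K. (2020). Bootstrap-based inference for cube root asymptotics. *Econometrica* 88, 2203–2219.

Chen, X., Kiesel, J. W. and Woody, J. R. (2026). Studentized inference in randomized experiments when a few units dominate the outcome variation. arXiv:2611.03561.

Chernoyarov, O. V., Dachian, S. and Kutoyants, Yu. A. (2018). On parameter estimation for cusp-type signals. *Ann. Inst. Statist. Math.* 70, 39–62.

Crippa, F. (2024). Regret analysis in threshold policy design. arXiv:2404.11767.

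Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29, 124–152.

Frachebourg, L. and Martin, Ph. A. (2000). Exact statistical properties of the Burgers equation. *J. Fluid Mech.* 417, 323–349.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* 81, 79–109.

Han, F. (2024). An introduction to permutation processes. arXiv:2407.09664.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11, 286–295.

Kakehi, H., Matsushita, Y. and Otsu, T. (2026). GMM under finite-population asymptotics: instrumental variables and regression adjustment. arXiv:2610.15168.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18, 191–219.

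Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86, 591–616.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *J. Amer. Statist. Assoc.* 112, 1759–1769.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12, 211–227.

Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in *Statist. Sci.* 5 (1990), 465–472.

Pólya, G. and Szegő, G. (1931). Über den transfiniten Durchmesser (Kapazitätskonstante) von ebenen und räumlichen Punktmengen. *J. Reine Angew. Math.* 165, 4–49.

Qu, T., Du, J. and Li, X. (2024). Randomization-based Z-estimation for evaluating average and individual treatment effects. arXiv:2411.11737.

Sen, B., Banerjee, M. and Woodroofe, M. (2010). Inconsistency of bootstrap: the Grenander estimator. *Ann. Statist.* 38, 1953–1977.

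Valageas, P. (2009). Quasi-linear regime and rare-event tails of decaying Burgers turbulence. arXiv:0905.1910.

Xu, R. (2021). Potential outcomes and finite-population inference for M-estimators. *Econom. J.* 24, 162–176.

---

# Supplementary Material

Throughout, $\delta=\delta_N$, and $C$ and $c'$ denote positive constants that may change between lines. Let $\mathbb W$ be the separable Banach space of continuous functions $y$ on $\mathbb R$ with $y(0)=0$ and $y(t)/(1+t^2)\to0$ as $|t|\to\infty$. Its norm is $\|y\|_*=\sup_t|y(t)|/(1+t^2)$.

## A1. Local approximation of the objectives

### A1.1. Weights and maximal inequalities

Extend $v(x_i;\cdot)$, $M_N$ and $\hat M_N$ from $\Theta_N$ to $[0,1]$ by linear interpolation, and call the first extension $v_i$. Let $J\ni\theta_0$ be an interval with endpoints in $\Theta_N$. For real $t$, let $\bar t$ be the point nearest to $t$ with $\theta_0+\delta\bar t\in J$. Define $w(t)\in\mathbb R^N$ by
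$$
w_i(t)=\{v_i(\theta_0+\delta\bar t)-v_i(\theta_0)\}/(N\delta^2).
$$

**Lemma A1.** (i) For $N\ge3$, $\|w(t)-w(s)\|^2\le C\max(|t-s|,|t-s|^2)$, where $C$ depends only on $\gamma$.

(ii) Fix $s,t$ such that $\bar s=s$ and $\bar t=t$ for all large $N$, and put $u_i=w_i(t)-w_i(s)$. Then $\max_i|u_i|\to0$. For continuous $b$,
$$
\sum_ib(x_i)u_i^2\to|t-s|^{2H}\int b\,d\omega,\qquad N^{-1/2}\sum_ib(x_i)u_i\to(t-s)m_b
$$
for a constant $m_b$, which is zero if $\gamma\le1/2$.

*Proof.* For grid points $\theta=j/N$ and $\theta'=\theta+m/N$,
$$
\sum_i\{v_i(\theta)-v_i(\theta')\}^2=N^{-2\gamma}\sum_{l=1}^{N-j}d_l^2,\qquad d_l=l^\gamma-(l-m)_+^\gamma .
$$
We have $d_l\le(2m)^\gamma$ for $l\le2m$, and $d_l=\gamma ml^{\gamma-1}\{1+O(m/l)\}$ for $l>2m$. Hence the left side is at most $CN\Delta(|\theta-\theta'|)$, where $\Delta(h)=h^{2H}$ for $\gamma\ne1/2$ and $\Delta(h)=h^2\log(e/h)$ for $\gamma=1/2$. Because $\Delta$ increases and $\Delta(h)/h^2$ does not, this bound extends to interpolated points with a larger $C$. Dividing by $N^2\delta^4$ gives (i).

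For (ii), part (i) lets us round $\theta_0+\delta s$ and $\theta_0+\delta t$ to the grid. Then $m\sim N\delta|t-s|\to\infty$ and $m/N\to0$.

If $\gamma<1/2$, then $\sum_ld_l^2\sim\omega_\gamma m^{2\gamma+1}$ by Riemann approximation. If $\gamma=1/2$, then $\sum_ld_l^2\sim m^2\log(N/m)/4\sim m^2(\log N)/8$. In both cases, the terms with $l>\epsilon N$ are negligible for each $\epsilon>0$, which gives the first limit. Also $|u_i|\le1/(N\delta^2)\to0$, and telescoping gives $N^{-1/2}\sum_i|u_i|\le|t-s|/(N^{1/2}\delta)\to0$.

If $\gamma>1/2$, then $\max_i|u_i|=O(\delta^{\min(\gamma,1)})$. The step function with values $N^{1/2}u_i$ converges almost everywhere to $-(t-s)\gamma(x-\theta_0)^{\gamma-1}1(x>\theta_0)$. It also converges in $L^2[0,1]$, because the terms with $l\le\epsilon N$ contribute $O(\epsilon^{2\gamma-1})+o(1)$ to its squared norm. Both limits follow. ∎

**Lemma A2.** Suppose that $E\exp(b^\top\zeta)\le\exp(K^2\|b\|^2/2)$ for all $b\in\mathbb R^N$, and put $G(t)=\zeta^\top w(t)$. There is a constant $C_\gamma$ such that, for every $s$,
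$$
E\sup_t\frac{|G(t)-G(s)|}{1+|t-s|^{3/2}}\le C_\gamma K .
$$
For fixed $K$, the laws of all such processes form a tight family in $\mathbb W$.

*Proof.* By Lemma A1(i), Dudley's entropy bound gives $E\sup_{|t-s|\le R}|G(t)-G(s)|\le CKR$ for $R\ge1$. Summing over $R=2^j$ with weights $2^{-3j/2}$ proves the inequality. Dudley's bound also gives a uniform modulus of continuity on compact intervals. Together these imply tightness, since $|t|^{3/2}=o(t^2)$. ∎

Let $\mathcal D_N$ denote the observed data and any auxiliary randomization. Lemma A2 applies to the following vectors:

- $\zeta_i=\tau_i-\mu(x_i)$, by Hoeffding's lemma.
- $\zeta_i=\tau_i-E(\tau_i\mid\mathcal D_N)$ given $\mathcal D_N$, because these are conditionally independent and bounded.
- $\zeta_i=(Z_i-r_1)a_i$ given $\mathcal P_N$, with $K=B/(r_1r_0)$.

For the last case, the $Z_i$ are negatively associated (Joag-Dev and Proschan, 1983). Separating positive and negative coefficients by the Cauchy–Schwarz inequality gives $E\exp\{\sum_ib_i(Z_i-r_1)\}\le\exp(\|b\|^2/4)$.

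### A1.2. Localization and weak convergence

Assume Condition 1. The function $k_\theta=\mu v(\cdot;\theta)-v^2(\cdot;\theta)/2$ has uniformly bounded total variation, so $EM_N-M=O(1/N)$ on the grid. Both objectives vanish at $\theta=1$. Lemma A2 with $J=[0,1]$ therefore shows that $M_N$ and $\hat M_N$ converge uniformly to $M$ in probability.

Every point of $\hat{\mathcal C}_N$ maximizes $\hat M_N$ up to $2\lambda\delta^{1/2}$. Hence there are deterministic intervals $J_N$, shrinking to $\theta_0$ slowly enough that both endpoints are at distance much larger than $\delta$, such that
$$
P(\theta_N\in J_N,\ \hat\theta_N\in J_N,\ \hat{\mathcal C}_N\subset J_N)\to1. \tag{A1}
$$
Take $J=J_N$, with endpoints on the grid, and define
$$
V_N(t)=\delta^{-2}\{M_N(\theta_0+\delta\bar t)-M_N(\theta_0)\}+c\bar t^{\,2},
$$
$$
D_N=\sum_i(Z_i-r_1)a_iw_i,\qquad R_N=\sum_i\{\tau_i-E(\tau_i\mid\mathcal D_N)\}w_i,\qquad U_N=V_N-R_N .
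$$
The process $V_N$ is a function of $\mathcal P_N$, and $U_N$ is a function of $\mathcal D_N$. On the event in (A1),
$$
\theta_N=\theta_0+\delta T(V_N),\qquad\hat\theta_N=\theta_0+\delta T(V_N+D_N). \tag{A2}
$$

**Lemma A3.** There are constants $\sigma_D,\sigma_R>0$ such that, in $\mathbb W$:

(i) $V_N$ converges in distribution to $\sigma_\tau W$;

(ii) the law of $D_N$ given $\mathcal P_N$ converges in probability to that of $\sigma_DW$;

(iii) the law of $R_N$ given $\mathcal D_N$ converges in probability to that of $\sigma_RW$;

(iv) $(U_N,R_N)$ converges in distribution to a pair of independent processes whose sum has the law of $\sigma_\tau W$.

*Proof.* First, we show that $\|EV_N\|_*\to0$. For grid points $\theta,\theta'\in J_N$, the increment of $EM_N-M$ is at most $N^{-1}$ times the total variation of $k_\theta-k_{\theta'}$. This is $o(\delta^2)$ uniformly. Indeed, $N\delta^2\to\infty$ if $\gamma\le1/2$, while for $\gamma>1/2$ the map $\theta\mapsto k_\theta$ is continuous in total variation. Condition 1(ii), with an interpolation error $O(N^{-2})$, now gives the claim.

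Second, Lemma A2 gives tightness, including conditional tightness in (ii) and (iii). All processes vanish at zero and all weights tend to zero uniformly. The Lindeberg theorem applies in (i) and (iii), and the finite population central limit theorem (Li and Ding, 2017) applies in (ii). It remains to find the limits of the increment variances. Let $u_i$ be as in Lemma A1(ii).

For (i), $V_N-EV_N=\sum_i\{\tau_i-\mu(x_i)\}w_i$, so the limit is $\sigma_\tau^2|t-s|^{2H}$.

For (ii), the conditional variance is
$$
\frac{Nr_1r_0}{N-1}\Big\{\sum_ia_i^2u_i^2-\frac1N\Big(\sum_ia_iu_i\Big)^2\Big\}.
$$
By Chebyshev's inequality and Lemma A1(ii), it converges in probability to $\sigma_D^2|t-s|^{2H}$, where
$$
\sigma_D^2=r_1r_0\Big\{\int E_x(a^2)\,d\omega-m_{E_x(a)}^2\Big\}\ge r_1r_0\int\mathrm{Var}_x(a)\,d\omega
$$
and the $r_z$ are at their limits. If $a$ were constant under $Q_{\theta_0}$, each potential outcome would determine the other. Thus Condition 1(iii) and continuity give $\sigma_D>0$.

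For (iii), the conditional variance is $\sum_i\mathrm{Var}(\tau_i\mid\mathcal D_N)u_i^2$. Its mean is $\sum_i\{r_1s_1^2(x_i)+r_0s_0^2(x_i)\}u_i^2$, and its variance is $O(\sum_iu_i^4)=o(1)$. Hence $\sigma_R^2=\int(r_1s_1^2+r_0s_0^2)\,d\omega>0$.

Finally, $U_N$ is tight and is a function of $\mathcal D_N$. By (iii), $U_N$ and $R_N$ are independent in every subsequential limit. Dividing characteristic functionals and using (i) identifies the limit of $U_N$, which proves (iv). ∎

## A2. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* The map $T$ is continuous on $\mathbb W$ at each path $y$ for which $y(t)-ct^2$ has a unique maximizer. This holds almost surely for every positive multiple of $W$ (Kim and Pollard, 1990, Lemma 2.6). By Lemma A3, the pair consisting of $V_N$ and the conditional law of $D_N$ converges jointly in distribution. Skorokhod's representation and (A2) give (i) and (ii). If $H=1$, then $T$ maps the line $t\mapsto bt$ to $b/(2c)$, which gives (iii). ∎

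*Proof of Theorem 2.* By Brownian scaling, take $c=\sigma=1$, and put $\rho=\sigma_\tau$. Let
$$
\hat W=\rho W+(1-\rho^2)^{1/2}W',\qquad\hat T=T(\hat W),\qquad T_\rho=T(\rho W).
$$
Both $\hat T$ and $\rho^{-2/3}T_\rho$ have Chernoff's distribution. Denote its distribution function by $F$ and its variance by $\nu$.

The density $F'$ is symmetric and log-concave (Balabdaoui and Wellner, 2014). By Groeneboom's (1989) Fourier formula, it is real analytic with bounded derivatives. Hence $F''(q)<0$ for $q=q_\alpha>0$; otherwise $F'$ would be constant on $[-q,q]$.

By (A2), the portmanteau theorem and symmetry,
$$
\limsup_NP(\theta_N\in\mathcal C_N^{\rm sp})\le P(|\hat T-T_\rho|\le q)=2EF(q+T_\rho)-1+2EG(T_\rho),
$$
where $G(y)=P(\hat T\le q+y\mid W)-F(q+y)$. Taylor expansion gives
$$
2EF(q+T_\rho)-1=1-\alpha+F''(q)\nu\rho^{4/3}+O(\rho^2).
$$
It suffices to show that $EG(T_\rho)=o(\rho^{4/3})$.

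Conditional expectation given $W$ acts on functions of $\hat W$ as the Ornstein–Uhlenbeck operator with correlation $\rho$. For $\rho\le1/3$, factor it into operators with correlations $3^{-1/2}$, $3\rho$ and $3^{-1/2}$. By hypercontractivity (Nelson, 1973), the outer factors are contractions from $L^{4/3}$ to $L^2$ and from $L^2$ to $L^4$. The middle factor has norm $3\rho$ on centered functions in $L^2$. Applying this to the centered indicator that $\hat T$ lies between $q+y$ and $q+y'$ gives
$$
\|G(y)-G(y')\|_{L^4}\le C\rho|y-y'|^{3/4}.
$$
Since $G$ is right-continuous, dyadic chaining yields
$$
E\sup_{|y|\le\rho^{1/2}}|G(y)-G(0)|\le C\rho\sum_{j\ge0}2^{j/4}(2^{-j}\rho^{1/2})^{3/4}=O(\rho^{11/8}).
$$
Moreover, $EG(0)=0$, $|G|\le1$, and $P(|T_\rho|>\rho^{1/2})=O(\rho^2)$ because $F$ has all moments. Since $11/8>4/3$, Theorem 2 follows. ∎

## A3. The cost of a distant tie

From now on, $\gamma<1/2$, so $4-2H=3-2\gamma$. Let $\mathbb H\subset\mathbb W$ be the Cameron–Martin space of $W$, with norm $\|\cdot\|_H$. We use the following standard facts; see Bogachev (1998) for the general theory.

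- The elements of $\mathbb H$ are $f(t)=E\{G_fW(t)\}$, where $G_f$ lies in the closed linear span of $W$, and $\|f\|_H^2=\mathrm{Var}(G_f)$.
- For bounded measurable $\chi$, $E\chi(W+f)=E\{\chi(W)\exp(G_f-\|f\|_H^2/2)\}$.
- Closed balls of $\mathbb H$ are compact in $\mathbb W$. For closed $A\subset\mathbb W$, $\limsup_{\epsilon\to0}\epsilon^2\log P(\epsilon W\in A)\le-\inf_{f\in A\cap\mathbb H}\|f\|_H^2/2$.
- By self-similarity, $\|f(\cdot/\ell)\|_H=\ell^{-H}\|f\|_H$. By the spectral representation of $W$, $g-g(0)\in\mathbb H$ for every smooth, compactly supported $g$.

The next variational problem also governs large shocks in Burgers turbulence. Its value for $\gamma=0$ agrees with the exact shock law of Frachebourg and Martin (2000). Saddle points that follow a parabola over an interval appear in Valageas (2009). We include a proof of the statement we need.

**Lemma A4.** (i) If $f\in\mathbb H$ and $f(t)-t^2$ has two maximizers at distance at least one, then $\|f\|_H^2\ge\kappa_\gamma$.

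(ii) There is $f^*\in\mathbb H$ with $\|f^*\|_H^2=\kappa_\gamma$ such that $f^*(t)\le t^2$ for all $t$, with equality on $[-1/2,1/2]$.

*Proof.* For $\ell\ge1/2$, the function $\varphi(u)=u(\ell^2-u^2)^{-\gamma}$ is odd and increasing on $(-\ell,\ell)$. Put
$$
m_\ell=\int_{-\ell}^\ell u\varphi(u)\,du=\ell^{3-2\gamma}\frac{\Gamma(3/2)\Gamma(1-\gamma)}{\Gamma(5/2-\gamma)},\qquad
\vartheta=(1-4\gamma^2)\Gamma(1+\gamma)\Gamma(1-\gamma).
$$
Then $\kappa_\gamma=4m_{1/2}/\vartheta$.

For $0<\gamma<1/2$ and $|t|<\ell$, the first two cases of the Gegenbauer identity of Pólya and Szegő (1931) are
$$
\int_{-\ell}^\ell\frac{|t-u|^{2\gamma-1}}{(\ell^2-u^2)^\gamma}\,du=\frac\pi{\sin\pi\gamma},\qquad
\int_{-\ell}^\ell|t-u|^{2\gamma-1}\varphi(u)\,du=\frac{\pi(1-2\gamma)}{\sin\pi\gamma}\,t .
$$
The increments of $W$ have covariance density $\gamma(1+2\gamma)|t-u|^{2\gamma-1}$. Therefore $G=\int_{-\ell}^\ell\varphi\,dW$ is well defined, and
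$$
\frac d{dt}E\{GW(t)\}=\vartheta t\quad(|t|<\ell),\qquad\mathrm{Var}(G)=\vartheta m_\ell. \tag{A3}
$$
For $\gamma=0$, (A3) is immediate.

To prove (i), let the maximizers be $t_0\pm\ell$. Let $\varphi_n$ be $\varphi$ truncated at $\pm n$, and define the continuous linear functional
$$
G_n(y)=\int_{-\ell}^\ell\Big\{\frac{y(t_0+\ell)+y(t_0-\ell)}2-y(t_0+u)\Big\}\,d\varphi_n(u)=\int_{-\ell}^\ell\varphi_n(u)\,dy(t_0+u).
$$
The first expression is nonnegative at $y(t)=f(t)-t^2$. Hence
$$
2\int_{-\ell}^\ell u\varphi_n(u)\,du\le G_n(f)\le\|f\|_H\,\mathrm{Var}\{G_n(W)\}^{1/2}.
$$
By stationarity of increments and dominated convergence, $2m_\ell\le\|f\|_H(\vartheta m_\ell)^{1/2}$. Thus $\|f\|_H^2\ge4m_\ell/\vartheta\ge\kappa_\gamma$.

To prove (ii), take $\ell=1/2$ and $f^*(t)=2E\{GW(t)\}/\vartheta$. This function is even. By (A3), it has squared norm $\kappa_\gamma$ and equals $t^2$ on $[-1/2,1/2]$. If $\gamma=0$, it is constant for $t\ge1/2$. If $\gamma>0$, its derivative at $t>0$ is a positive multiple of
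$$
\int_0^{1/2}\{|t-u|^{2\gamma-1}-(t+u)^{2\gamma-1}\}\varphi(u)\,du .
$$
The integrand is nonnegative and decreases in $t\ge1/2$. By Fatou's lemma, the integral at $t=1/2$ is at most its limit from the left. Hence $(f^*)'(t)\le1<2t$ for $t>1/2$, which proves (ii). ∎

For the remaining proofs, define the bounded operator $(\mathcal Sy)(t)=y(Lt)/(cL^2)$ on $\mathbb W$. By Lemma A3, $\mathcal SV_N$ converges in distribution to $\epsilon W$, where
$$
\epsilon^{-2}=c^2L^{3-2\gamma}/\sigma_\tau^2. \tag{A4}
$$

## A4. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Since $\pi(L,\beta)$ is nonincreasing in $L$, it suffices to consider large $L$.

**First, we construct $k+1$ tied peaks.** Fix $\zeta>0$ and put $\ell=k(1+3\zeta)$. Let $t_0<\cdots<t_k$ be equally spaced from $-\ell/2$ to $\ell/2$. The intervals $I_j=[t_j-\zeta,t_j+\zeta]$ are separated by gaps longer than one.

For $y\in\mathbb W$, let $A_j(y)$ be the maximum of $y(t)-t^2$ over $I_j$, and let $A_*(y)$ be its supremum outside $\bigcup_jI_j$. These functionals are continuous. Only their differences matter below, so we subtract values at the origin from our functions without changing notation.

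Choose smooth $h_j$ supported in $I_j$, with $0\le h_j\le1=h_j(t_j)$, and set
$$
f=\ell^2f^*(\cdot/\ell)+b\sum_jh_j .
$$
By Lemma A4, for small enough $b>0$,
$$
A_0(f)=\cdots=A_k(f)\ge A_*(f)+b,\qquad\|f\|_H^2\le\kappa_\gamma\ell^{3-2\gamma}+\zeta. \tag{A5}
$$

Put $\eta=\epsilon^3$ and
$$
\mathcal E=\{y:\ \max_j|A_j(y)-A_0(y)|\le\eta/4,\ \ A_*(y)\le A_0(y)-b/2\}.
$$
Let $\chi:\mathbb W\to[0,1]$ be continuous, equal to one on $\mathcal E$, and zero unless $\max_j|A_j-A_0|<\eta/2$ and $A_*<A_0-b/4$.

Choose smooth, compactly supported $g_j$ with $0\le g_j\le1$, equal to one on $I_j$ and zero on the other intervals. Put $\chi_j(y)=\chi(y-\eta g_j)$. If $\eta<b/4$ and $\chi_j(y)>0$, then every maximizer of $y(t)-t^2$ lies in $I_j$. In particular, $\bar\chi=\sum_j\chi_j\le1$.

**Second, we reduce to the Gaussian limit.** A set of diameter at most $L\delta$ meets at most one of the intervals $\theta_0+L\delta I_j$, and the index of that interval is a function of $\mathcal D_N$. By (A1) and (A2),
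$$
E\{\bar\chi(\mathcal SV_N)S_N(L)\}\le E\max_jE\{\chi_j(\mathcal SV_N)\mid\mathcal D_N\}+o(1).
$$
The left side is at least $\beta[E\bar\chi(\mathcal SV_N)-P\{S_N(L)<\beta\}]$.

The conditional expectations on the right are bounded continuous functions of $U_N$ and the conditional law of $R_N$. By Lemma A3, every procedure therefore satisfies
$$
\liminf_NP\{S_N(L)<\beta\}\ge\sum_jE\chi_j(U+R)-\beta^{-1}E\max_jE\{\chi_j(U+R)\mid U\}. \tag{A6}
$$
Here $U$ and $R$ are independent, $U+R$ has the law of $\epsilon W$, and $R$ has the law of $(\sigma_R/\sigma_\tau)\epsilon W$.

**Third, we show that the data cannot identify the highest peak.** The Cameron–Martin formula for $R$ gives
$$
E\{\chi_j(U+R)\mid U\}=E\{\chi(U+R)\Psi_j\mid U\},\qquad\Psi_j=\exp\{G_j-\mathrm{Var}(G_j)/2\},
$$
where $G_j$ is centered Gaussian with standard deviation $\eta\|g_j\|_H\sigma_\tau/(\epsilon\sigma_R)=O(\epsilon^2)$.

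Because $k+1>1/\beta$, we can fix $\xi>0$ such that
$$
d=(k+1)(1-\xi)-(1+\xi)/\beta>0 .
$$
With $\Xi=\max_j|\Psi_j-1|$, Gaussian tail bounds give $E\{\Xi\,1(\Xi>\xi)\}\le\exp(-c'\epsilon^{-4})$ for small $\epsilon$. Let $p=E\chi(\epsilon W)$. Each term of the sum in (A6) is at least $(1-\xi)p-\exp(-c'\epsilon^{-4})$. The expected maximum is at most $(1+\xi)p+\exp(-c'\epsilon^{-4})$. Hence
$$
\pi(L,\beta)\ge dp-C\exp(-c'\epsilon^{-4}). \tag{A7}
$$

**Fourth, we bound $p$ from below.** The functions $g_1,\ldots,g_k$ are linearly independent in $\mathbb H$. We can thus write $W=\sum_{j=1}^k\xi_jg_j+W^\perp$, where $(\xi_1,\ldots,\xi_k)$ is a nondegenerate Gaussian vector independent of $W^\perp$.

Fix $C_0$ with $P(\|W^\perp\|_*\le C_0)\ge1/2$. On this event, (A5) gives
$$
A_j(f+\epsilon W)-A_0(f+\epsilon W)=\epsilon(\xi_j+y_j)\qquad(j=1,\ldots,k),
$$
where $y_j$ depends only on $W^\perp$ and $\epsilon$ and is bounded by a constant. Given $W^\perp$, the event $\max_j|\xi_j+y_j|\le\epsilon^2/4$ has probability at least $c'\epsilon^{2k}$. On it, $\|W\|_*$ is bounded, so the second requirement in $\mathcal E$ also holds for small $\epsilon$, by (A5) and continuity. Therefore $P(f+\epsilon W\in\mathcal E)\ge c'\epsilon^{2k}$.

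A second use of the Cameron–Martin formula gives
$$
\begin{aligned}
p\ge P(\epsilon W\in\mathcal E)&=E\Big[1(f+\epsilon W\in\mathcal E)\exp\Big\{-\frac{G_f}\epsilon-\frac{\|f\|_H^2}{2\epsilon^2}\Big\}\Big]\\
&\ge\exp\Big\{-\frac{\|f\|_H^2}{2\epsilon^2}-\epsilon^{-3/2}\Big\}\big\{c'\epsilon^{2k}-P(G_f>\epsilon^{-1/2})\big\}.
\end{aligned}
$$
The last probability is exponentially small in $1/\epsilon$. Thus the first term in (A7) dominates. It follows that $\pi(L,\beta)>0$ for large $L$ and
$$
\liminf_{\epsilon\to0}\epsilon^2\log\pi(L,\beta)\ge-\|f\|_H^2/2 .
$$
Using (A4) and (A5) and letting $\zeta\downarrow0$ proves Theorem 3. ∎

*Proof of Corollary 1.* Fix $\beta\in(0,1)$. By Markov's inequality, with probability tending to one, $\mathcal P_N\in\mathcal G_N$ and $\mathrm{pr}\{\mathrm{diam}(\mathcal C_N)>L\delta\mid\mathcal P_N\}<\beta$. By Theorem 3, $S_N(L)<\beta$ with probability bounded away from zero. For all large $N$, some population has all three properties, and its coverage is less than $2\beta$. A diagonal argument with $\beta\downarrow0$ completes the proof. ∎

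## A5. Proof of Theorem 4

*Proof of (i).* This part holds for all $\gamma\ge0$. Take $J=[0,1]$, with $\theta_0$ an arbitrary reference point. Write $\theta_N=\theta_0+\delta s$ and $\theta'=\theta_0+\delta t$. Since $M_N(\theta')\le M_N(\theta_N)$,
$$
\hat M_N(\theta')-\hat M_N(\theta_N)\le\delta^2\{D_N(t)-D_N(s)\}.
$$
Given $\mathcal P_N$, the point $s$ is fixed. Lemma A2 and Markov's inequality show that $\theta_N\notin\hat{\mathcal C}_N$ with probability at most $C_\gamma B/(\lambda r_1r_0)=\alpha$. ∎

*Proof of (ii).* Return to $J=J_N$. Fix $0<a<\kappa_\gamma$, and let $\mathcal K=\{f:\|f\|_H^2\le a\}$. Call $s$ an $e$-maximizer of $y\in\mathbb W$ if
$$
y(u)-u^2\le y(s)-s^2+e(1+|u-s|^{3/2})\qquad\text{for all }u\in\mathbb R .
$$

**First, paths near $\mathcal K$ have no distant near-maximizers.** We claim that there is $\eta>0$ such that no $y$ within $2\eta$ of $\mathcal K$ has two $\eta$-maximizers at distance at least one.

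Otherwise, by compactness, there are $y_n\to f\in\mathcal K$ with $e_n$-maximizers $s_n,t_n$, where $e_n\to0$ and $|s_n-t_n|\ge1$. Taking $u=0$ gives
$$
s_n^2\le f(s_n)+o(1)(1+s_n^2).
$$
So $s_n$ is bounded, and likewise $t_n$. Along a subsequence, they converge to two maximizers of $f(t)-t^2$ at distance at least one. This contradicts Lemma A4(i).

**Second, we apply the claim to $\hat{\mathcal C}_N$.** Work on the event in (A1), with $L\ge1$ and $N$ large. If $\theta\in\hat{\mathcal C}_N$, then $(\theta-\theta_0)/(L\delta)$ is a $2\lambda c^{-1}L^{-1/2}$-maximizer of $\mathcal S(V_N+D_N)$.

Indeed, at grid points in $J_N$ this follows from the definition of $\hat{\mathcal C}_N$. The factor two accounts for interpolation, since $N\delta\to\infty$. Outside $J_N$, the process is constant and the parabola decreases, so the inequality persists.

Hence, for all large $L$, we have $\mathrm{diam}(\hat{\mathcal C}_N)\le L\delta$ whenever $\mathrm{dist}(\mathcal SV_N,\mathcal K)<\eta$ and $\|\mathcal SD_N\|_*<\eta$.

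**Third, we bound the fraction of exceptional populations.** Lemma A2 gives, for every population,
$$
\mathrm{pr}(\|\mathcal SD_N\|_*\ge\eta\mid\mathcal P_N)\le C\eta^{-1}L^{-1/2}.
$$
The conditional probability that the event in (A1) fails tends to zero in probability. For any fixed $\xi>0$ and all large $L$, the portmanteau theorem therefore gives
$$
\limsup_NP\big[\mathrm{pr}\{\mathrm{diam}(\hat{\mathcal C}_N)>L\delta\mid\mathcal P_N\}>\xi\big]\le P\{\mathrm{dist}(\epsilon W,\mathcal K)\ge\eta\}.
$$
By the large deviation bound in Appendix A3, the right side is at most $\exp[-\{a+o(1)\}/(2\epsilon^2)]$ as $L\to\infty$.

Finally, part (i) shows that the randomly selected interval satisfies
$$
S_N(L)\ge k^{-1}\big[1-\alpha-\mathrm{pr}\{\mathrm{diam}(\hat{\mathcal C}_N)>kL\delta\mid\mathcal P_N\}\big].
$$
Apply the preceding bound with $kL$ in place of $L$ and $\xi=1-\alpha-k\beta>0$. Using (A4) and letting $a\uparrow\kappa_\gamma$ gives the stated upper bound. Together with Theorem 3, this gives the asymptotic formula for $\log\pi(L,\beta)$. ∎
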